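\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Loss of acceleration of ASHBM]{On the loss of acceleration of adaptive stochastic heavy ball momentum under small sampling noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The adaptive stochastic heavy ball momentum (ASHBM) method of Zeng, Han, Su, and Xie solves consistent linear systems without spectral information, and it becomes a conjugate gradient method in the absence of sampling. One may therefore expect it to be accelerated when the sampling noise is small. We show that this is false in general. For every large $\kappa$, we construct a system of size polynomial in $\kappa$ whose Gram matrix has two distinct eigenvalues, with ratio $\kappa$. When all rows are used, ASHBM stops after two steps. With uniformly sampled blocks, its asymptotic mean-square convergence factor is at least $1-(8+o(1))/\kappa$. This holds for an open cone of initial errors and for a range of block sizes that extends to all but a vanishing fraction of the rows. After a transient, the same factor describes the actual error with high probability over a long horizon. Fixed momentum parameters attain $1-1/(2\sqrt\kappa)$ with the same blocks. The slowdown also occurs for independent, identically distributed sampling matrices with $\|SS^\top-I\|_2$ as small as $e^{-\sqrt\kappa}$, and a matching upper bound shows that $8$ is the exact worst-case constant for such nearly exact sampling.
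\end{abstract}

\maketitle

\let\thefootnote\relax\footnotetext{Key words: Linear systems, heavy ball momentum, adaptive strategy, stochastic conjugate gradient, lower bound}
\let\thefootnote\relax\footnotetext{Mathematics subject classification (2020): 65F10, 65F20, 90C25, 68W20}

\section{Introduction}

Randomized iterative methods for large linear systems, such as the randomized Kaczmarz method \cite{SV09} and its averaged block version \cite{Nec19}, read only part of the data in each step. Heavy ball momentum \cite{Pol64} can reduce their iteration count to roughly the square root of the condition number when the blocks are large enough \cite{BCW,GD26}. The parameters that achieve this depend on the spectrum, which has motivated methods that compute them from the iterates.

We study one such method for a consistent system
\begin{equation}\label{LS}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m.
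\end{equation}
The adaptive stochastic heavy ball momentum (ASHBM) method of Zeng, Han, Su, and Xie \cite{ZHSX} starts from $x^{-1}=x^0\in\operatorname{Range}(A^\top)$. In step $k$ it draws sampling matrices until it finds one with $S_k^\top(Ax^k-b)\ne0$, and it sets
\begin{equation}\label{SHBM}
x^{k+1}=x^k-\alpha_kA^\top S_kS_k^\top(Ax^k-b)+\beta_k(x^k-x^{k-1}).
\end{equation}
The pair $(\alpha_k,\beta_k)$ minimizes the norm of the next error $e^{k+1}:=x^{k+1}-A^\dagger b$, and it can be computed without knowing $A^\dagger b$. Fixing $\beta_k=0$ gives the \emph{basic method}. Taking $S_k=I$ gives the conjugate gradient (CG) method for $AA^\top y=b$, $x=A^\top y$, so ASHBM is also a stochastic CG method \cite[Section 5]{ZHSX}.

For a bounded sample space, Theorem 4.2 of \cite{ZHSX} states that
\begin{equation}\label{known}
\E\big[\|e^{k+1}\|_2^2\mid x^k\big]\le(1-\gamma_k)\bigg(1-\frac{\sigma_{\min}^2(H^{1/2}A)}{\sup_S\lambda_{\max}(A^\top SS^\top A)}\bigg)\|e^k\|_2^2,
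\end{equation}
where $H=\E[SS^\top]$ and $\gamma_k\in[0,1]$ depends on the iterates. If $SS^\top$ is close to $I$, the second factor is about $1-1/\kappa$, where $\kappa=\sigma_{\max}^2(A)/\sigma_{\min}^2(A)$. The connection with CG suggests that the true factor should then be $1-c/\sqrt\kappa$. This paper determines how far \eqref{known} can be improved in that regime.

\subsection{Our contributions}

The lower bounds below hold for large $\kappa$, in a dimension polynomial in $\kappa$, and for an open cone of initial errors.

\begin{itemize}
\item[1.] We identify a class of independent, identically distributed (i.i.d.) sampling matrices, for problems with one outlying eigenvalue, on which ASHBM is not accelerated. For every noise level $\eps$ between $e^{-\sqrt\kappa}$ and $\kappa^{1/6}$, the squared error decays like $\exp(-(8+o(1))k/\kappa)$, up to a prefactor that depends on $\eps$ and $\kappa$. This holds with high probability over a long horizon (Theorem \ref{main}), and the lower bound holds in mean square for all $k$ (Corollary \ref{meansq}). The prefactor is a constant when $\eps^2\ge\log\kappa$.

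\item[2.] On this class, constant parameters in \eqref{SHBM} give the factor $1-1/(2\sqrt\kappa)$, and the basic method already gives $1-(4-o(1))/\kappa$ (Proposition \ref{baseline}). Asymptotically, the adaptive rule thus loses a factor of order $\sqrt\kappa$ against fixed momentum, and it gains at most a factor $2+o(1)$ against no momentum.

\item[3.] The class contains the uniform block sampling of \cite[Section 6.1]{ZHSX} on an explicit matrix with $N+1$ columns and $m=2N^4$ rows. This one matrix serves for all block sizes from $2N\kappa^{-1/3}$ to $m-N$, although block size $m$ solves the system in two steps (Corollary \ref{coruniform}).

\item[4.] For every consistent system and all sampling matrices with $\|S_kS_k^\top-I\|_2\le\eps$, ASHBM attains the asymptotic factor $1-(8-o(1))/\kappa$ as $\eps\to0$ and $\kappa\to\infty$ (Theorem \ref{upper}). Our lower bound matches this for $\eps\ge e^{-\sqrt\kappa}$ (Corollary \ref{corsharp}). To leading order, i.i.d.\ noise of mean zero is therefore as harmful as adversarial noise.
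\end{itemize}

The proof follows a quantity $\Lambda$, a squared angular momentum, that the noise-free recurrence conserves. It is zero for CG, it never exceeds $(\kappa-1)/16$, and when it is large, two steps reduce $\log\|e^k\|_2^2$ by about $1/\Lambda$. We show that the noise changes a corrected version of $\Lambda$ by a perfect square, up to small errors. As a result, $\Lambda$ rises almost to its maximum and stays there.

\subsection{Related work}

\subsubsection{Heavy ball momentum with fixed parameters}
Loizou and Richt\'arik \cite{LR20} proved linear convergence of stochastic heavy ball momentum for linear systems. Bollapragada, Chen, and Ward \cite{BCW} showed that the deterministic accelerated rate survives above a critical batch size, and Garg and Derezi\'nski \cite{GD26} obtained acceleration proportional to the batch size up to a saturation point. Lower bounds are due to Kidambi et al.\ \cite{KNJK} for batch size one, and to Morwani et al.\ \cite{MMNK} for Gaussian data and general batch sizes. These lower bounds concern constant parameters, and they do not exclude acceleration for large batches. Our obstruction occurs where constant parameters do accelerate.

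\subsubsection{Adaptive momentum}
The error-minimizing rule of \cite{ZHSX} has been carried over to Bregman--Kaczmarz methods by Lorenz and Winkler \cite{LW}. Related randomized Krylov and CG methods appear in \cite{SHX,ZCHX}. As observed in \cite{GD26}, the guarantee \eqref{known} leaves the gain from momentum unquantified. We know of no earlier lower bound that separates ASHBM from fixed momentum under the same i.i.d.\ sampling.

\subsubsection{Perturbed conjugate gradient methods}
Crowder and Wolfe \cite{CW72} and Powell \cite{Pow76} showed that CG with a wrong first direction can converge only linearly. ASHBM is a flexible CG method \cite{GY99,Not00} with variable preconditioner $S_kS_k^\top$. The closest earlier lower bound is that of Knyazev and Lashuk \cite{KL07}, who showed that flexible CG can be exactly as slow as steepest descent. Their preconditioners are built from the current error and are constrained only by a condition number, and the dimension must exceed the number of steps. In their experiments, random preconditioners did much better than this worst case. Our preconditioners are drawn independently of the iterates and can be exponentially close to the identity. The sensitivity of CG to rounding errors in the presence of large outlying eigenvalues is also well known \cite{CLS}, and the attraction to a slow regime is reminiscent of Akaike's analysis of steepest descent \cite{Aka59}.

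\subsection{Organization}
Section 2 describes the sampling model and the geometry of one step. Section 3 contains the upper bounds. The main theorem is proved in Section 4 and applied to two sampling schemes in Section 5. Section 6 discusses its limitations.

\section{Notation and Preliminaries}

\subsection{Notations}
We write $\|\cdot\|_2$ for the Euclidean and spectral norms, and $\sigma_{\min}(A)$ for the smallest nonzero singular value. We put $M_S:=A^\top SS^\top A$, so that the sampled gradient in \eqref{SHBM} is $M_{S_k}e^k$. Rescaling $S_k$ does not change the iterates of ASHBM. As long as $e^k\ne0$, the \emph{state} of ASHBM is the pair
$$
u_k:=\frac{e^k}{\|e^k\|_2},\qquad v_k:=\frac{x^{k-1}-x^k}{\|x^{k-1}-x^k\|_2},
$$
with $v_0:=0$. When the index $k$ is omitted, primes refer to the following steps. The letter $C$ and the symbol $O(\cdot)$ involve absolute constants unless stated otherwise. The symbol $o(1)$ refers to $\kappa\to\infty$, uniformly in the state and the noise level.

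\subsection{The sampling model}
Let $n\ge4$, let $t\in\R^n$ be a unit vector, and set
$$
M:=I+(\kappa-1)tt^\top .
$$

\begin{assumption}\label{Ass}
The sampling matrices are independent copies of a random matrix $S$ with $\E[M_S]=M$. There are $\eps>0$ and $\eta\in(0,1]$ such that, for all unit vectors $u$ and $w$, the noise $\xi:=(M_S-M)u$ satisfies
$$
\E\big[\ip{w}{\xi}^2\big]\le\eta\eps^2,\qquad
\E\Big|\,\|\xi\|_2^2-\eps^2\big(1-\ip{u}{t}^2\big)\Big|\le\eta\eps^2 .
$$
\end{assumption}

For small $\eta$, the noise has no preferred direction, and its norm is about $\eps$ times that of the component of $u$ orthogonal to $t$. Examples are given in Section 5.

\subsection{A useful lemma}

\begin{lemma}\label{step}
Let $u$ be a unit vector, and let $v\perp u$ be a unit vector or zero. Let $g$ satisfy $\varphi:=\ip{u}{g}>0$, let $h$ be its component orthogonal to $u$ and $v$, and put $W:=\|h\|_2^2$. Then the projection of $u$ onto $\operatorname{Span}\{g,v\}^\perp$ has squared norm $W/(W+\varphi^2)$. If $W>0$, the normalized projections of $u$ onto $\operatorname{Span}\{g,v\}^\perp$ and $\operatorname{Span}\{g,v\}$ are
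\begin{equation}\label{frame}
u'=\frac{Wu-\varphi h}{\sqrt{W(W+\varphi^2)}},\qquad v'=\frac{\varphi u+h}{\sqrt{W+\varphi^2}},
\end{equation}
and
\begin{equation}\label{back}
\ip{u'}{g}=\ip{u'}{v'}=0,\qquad u=\frac{\sqrt W\,u'+\varphi v'}{\sqrt{W+\varphi^2}}.
\end{equation}
\end{lemma}

\begin{proof}
The space $\operatorname{Span}\{g,v\}$ is spanned by the orthogonal vectors $\varphi u+h$ and $v$. Since $u\perp v$, the projection of $u$ onto it is $\varphi(\varphi u+h)/(W+\varphi^2)$. All claims follow.
\end{proof}

In ASHBM, $e^{k+1}$ is the projection of $e^k$ onto $\operatorname{Span}\{M_{S_k}u_k,v_k\}^\perp$, and a sample is accepted exactly when $\ip{u_k}{M_{S_k}u_k}>0$. By induction $u_k\perp v_k$, so Lemma \ref{step} with $g=M_{S_k}u_k$ describes every step. In particular,
\begin{equation}\label{progress}
\log\frac{\|e^k\|_2^2}{\|e^{k+1}\|_2^2}=\log\Big(1+\frac{\varphi^2}{W}\Big).
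\end{equation}
We call this number the \emph{progress} of step $k$.

\section{Upper bounds}

\subsection{The basic method and fixed momentum}

\begin{prop}\label{baseline}
Suppose that Assumption \ref{Ass} holds.
\begin{itemize}
\item[(i)] The basic method satisfies
$\E\|e^k\|_2^2\le\big(1-\frac{4}{\kappa+4+8\eps^2}\big)^k\|e^0\|_2^2$.
\item[(ii)] Let $\kappa\ge7$ and $\eps^2\le\sqrt\kappa/8$. Then \eqref{SHBM} with $\alpha_k=1/\kappa$, $\beta_k=1-\kappa^{-1/2}$, and no rejection of samples satisfies
$\E\|e^k\|_2^2\le2\kappa\big(1-\frac1{2\sqrt\kappa}\big)^k\|e^0\|_2^2$.
\end{itemize}
\end{prop}

\begin{proof}
We have $\E\|\xi\|_2^2\le2\eps^2$. We also use the Kantorovich inequality: if $F$ is positive definite with condition number at most $\kappa$ and $\|u\|_2=1$, then
\begin{equation}\label{kant}
\frac{\|Fu\|_2^2}{\ip{u}{Fu}^2}\le\frac{(\kappa+1)^2}{4\kappa}\le1+\frac\kappa4 .
\end{equation}

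(i) A step multiplies the squared error by $1-\varphi^2/\|g\|_2^2$, where $g=M_Su$, $\varphi=\ip{u}{g}$, and $0/0=0$. By the Cauchy--Schwarz inequality and $\ip{u}{Mu}\ge1$,
$$
\E\frac{\varphi^2}{\|g\|_2^2}\ge\frac{\ip{u}{Mu}^2}{\|Mu\|_2^2+2\eps^2}\ge\frac1{1+\kappa/4+2\eps^2}.
$$
Rejecting the samples with $\varphi=0$ can only increase the left side.

(ii) Let $\beta=1-\kappa^{-1/2}$, $F=(1+\beta)I-M/\kappa$, and
$$
Q_k:=\|e^k\|_2^2-\ip{e^k}{Fe^{k-1}}+\beta\|e^{k-1}\|_2^2 .
$$
Since $e^{k+1}=Fe^k-\beta e^{k-1}-(M_{S_k}-M)e^k/\kappa$, the conditional expectation of $Q_{k+1}$ is at most $\beta Q_k+2\eps^2\|e^k\|_2^2/\kappa^2$. The eigenvalues of $F$ are $\beta$ and $1+\beta-1/\kappa$, so $I-F^2/(4\beta)\succeq I/(2\kappa)$ for $\kappa\ge7$. Minimizing over $e^{k-1}$ gives $Q_k\ge\|e^k\|_2^2/(2\kappa)$. Hence $\E Q_{k+1}\le(\beta+4\eps^2/\kappa)\E Q_k$. Finally, $Q_0=\ip{e^0}{Me^0}/\kappa\le\|e^0\|_2^2$.
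\end{proof}

\subsection{ASHBM with nearly exact sampling}
The next bound holds for all matrices and involves no randomness.

\begin{theorem}\label{upper}
Let \eqref{LS} be consistent and let $\kappa=\sigma_{\max}^2(A)/\sigma_{\min}^2(A)$. Suppose that $\|S_kS_k^\top-I\|_2\le\eps<1$ for all $k$. Then ASHBM satisfies, for $k\ge1$,
$$
\|e^{k+1}\|_2^2\le\Big(1-\frac8{\kappa_\eps+8}\Big)^2\|e^{k-1}\|_2^2,\qquad
\kappa_\eps:=\kappa\,\frac{(1+\eps)(1+3\eps)^2}{(1-\eps)^3}.
$$
\end{theorem}

\begin{proof}
We may assume that $e^k\ne0$ and $\sigma_{\min}(A)=1$. On $\operatorname{Range}(A^\top)$, each $M_{S_j}$ has condition number at most $\tilde\kappa:=\kappa(1+\eps)/(1-\eps)$. Use the notation of Lemma \ref{step} for step $k$, put $w:=W/\varphi^2$, and mark the quantities of step $k-1$ by a minus sign. By \eqref{kant},
\begin{equation}\label{up1}
w+\ip{g}{v}^2/\varphi^2\le\tilde\kappa/4 .
\end{equation}
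By \eqref{back}, $\sqrt{1+w_-}\,u_-=\sqrt{w_-}\,u+v$ and $\ip{u}{M_{S_{k-1}}u_-}=0$. Therefore
$$
\big|\sqrt{w_-}\,\varphi+\ip{g}{v}\big|=\sqrt{1+w_-}\,\big|\ip{u}{(M_{S_k}-M_{S_{k-1}})u_-}\big|
\le2\eps\sqrt{1+w_-}\,\|Au_-\|_2\|Au\|_2 .
$$
We have $1+w_-\le\|g_-\|_2^2/\varphi_-^2\le(1+\eps)\kappa/\varphi_-\le\tilde\kappa/\|Au_-\|_2^2$ and $\varphi\ge(1-\eps)\|Au\|_2$. Thus $|\sqrt{w_-}+\ip{g}{v}/\varphi|\le2\eps\sqrt{\tilde\kappa}/(1-\eps)$. By \eqref{up1} and the triangle inequality in $\R^2$,
$$
\sqrt{w+w_-}\le\sqrt{\tilde\kappa}\Big(\frac12+\frac{2\eps}{1-\eps}\Big)=\frac{\sqrt{\kappa_\eps}}2 .
$$
The two steps multiply the squared error by $\frac{w}{1+w}\cdot\frac{w_-}{1+w_-}$. The claim follows because $\log\frac w{1+w}$ is concave and increasing.
\end{proof}

\begin{remark}
For $\eps=0$, the sharper bound in \eqref{kant} yields the degree-two Chebyshev factor $(\kappa-1)^2/(\kappa^2+6\kappa+1)$. This factor is familiar from locally optimal CG eigensolvers \cite{BL22}, and we claim no novelty for that case. Theorem \ref{upper} serves to show that the constant in the next section is exact.
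\end{remark}

\section{Loss of acceleration by adaptive momentum}

In this section Assumption \ref{Ass} holds, $\kappa$ is large, and $e^{-\sqrt\kappa}\le\eps\le\kappa^{1/6}$. We put
$$
K:=\kappa-1,\qquad L:=1+\eps^2,
$$
and note that $L^2=o(K)$.

\subsection{A reduced form of ASHBM}
With a state $(u,v)$ we associate $y:=\ip{u}{t}$ and the three nonnegative numbers
$$
s:=y^2,\qquad \mu:=\ip{v}{t}^2,\qquad \nu:=1-s-\mu .
$$
We further define
$$
z:=Ks,\qquad R:=1+z=\ip{u}{Mu},\qquad G:=1/R,\qquad\omega:=\eps^2(1-s),
$$
and the two potentials
$$
\Lambda:=Kz\mu\nu G^2,\qquad V:=\Lambda+\eps^2\nu G^2 .
$$
Since $zG^2\le1/4$ and $\mu\nu\le1/4$, we have $\Lambda\le K/16$. Also $0\le V-\Lambda\le\eps^2$.

Suppose that $\nu>0$, and write $t=yu+\ip{v}{t}v+\sqrt\nu\,\tau$ with a unit vector $\tau\perp u,v$. The sampled gradient is $g=u+Kyt+\xi$. Let $\xi_u:=\ip{u}{\xi}$ and $\xi_\tau:=\ip{\tau}{\xi}$, and let $r$ be the norm of the component of $\xi$ orthogonal to $u,v,\tau$. In Lemma \ref{step} we then have
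$$
\varphi=R+\xi_u,\qquad W=X^2+r^2,\qquad X:=\ip{h}{\tau}=Ky\sqrt\nu+\xi_\tau .
$$
Taking inner products of \eqref{frame} with $t$ gives
\begin{equation}\label{exact}
s'=\frac{(Wy-\varphi\sqrt\nu X)^2}{W(W+\varphi^2)},\qquad
\mu'=\frac{(\varphi y+\sqrt\nu X)^2}{W+\varphi^2},\qquad
\nu'=\mu+\frac{\nu r^2}{W}.
\end{equation}
The last formula uses $\operatorname{Span}\{u',v'\}=\operatorname{Span}\{u,h\}$. We will also need
\begin{equation}\label{numer}
Wy-\varphi\sqrt\nu X=-X\big(\sqrt\nu(1+\xi_u)-y\xi_\tau\big)+r^2y .
\end{equation}

The \emph{ideal step} is the one with $\xi\perp u,v,\tau$ and $r^2=\omega$. We mark its outcome by hats. By \eqref{exact} and \eqref{numer}, $\hat W=Kz\nu+\omega$ and
\begin{equation}\label{ideal}
\hat z=\frac{z(K\nu-\omega)^2}{\hat W(\hat W+R^2)},\qquad
\hat\mu=\frac{s(R+K\nu)^2}{\hat W+R^2},\qquad
\hat\nu=\mu+\frac{\nu\omega}{\hat W}.
\end{equation}
A state is \emph{regular} if $\Lambda\ge\eps^2/2$. The \emph{gain} of a step from a regular state is
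$$
\Gamma:=\mu^2(G-\hat G)^2 .
$$

\begin{lemma}\label{lemideal}
Every regular state satisfies
\begin{equation}\label{basic}
K\nu\ge4\Lambda\ge2\omega,\quad Kz\nu\le\hat W\le3Kz\nu,\quad \mu\le\hat\nu\le3\mu,\quad
z\le\frac1{\hat z}\le36z+\frac{12R^2}{K\nu},
\end{equation}
and
\begin{equation}\label{drift}
\eps^2\Big(\Gamma-\frac{72L}K\Big)\le\hat V-V\le3\eps^2 .
\end{equation}
\end{lemma}

\begin{proof}
The first claim in \eqref{basic} follows from $zG^2\le1/4$, and the second from $Kz\nu=\Lambda R^2/\mu\ge R^2\eps^2/2$. The third follows from $\nu\omega/\hat W\le\omega/(Kz)=\omega\mu\nu G^2/\Lambda\le2\mu$. For the fourth, insert $K\nu/2\le K\nu-\omega\le K\nu$ and the bounds on $\hat W$ into \eqref{ideal}.

Next we compute $\hat\Lambda$. In the ideal step, \eqref{frame} and \eqref{back} give
$$
0=\ip{\hat u}{Mu+\xi}=\frac{\sqrt{\hat W}\,\hat R+R\ip{\hat u}{M\hat v}-R\omega/\sqrt{\hat W}}{\sqrt{\hat W+R^2}}.
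$$
Since $\ip{\hat u}{M\hat v}^2=K\hat z\hat\mu$, and $\hat\nu\hat W=Kz\mu\nu+\omega(\mu+\nu)$, we obtain
\begin{equation}\label{key}
\hat\Lambda=\hat\nu\hat W\Big(G-\frac{\omega\hat G}{\hat W}\Big)^2
=\Lambda+\omega(\mu+\nu)G^2-2\omega\hat\nu G\hat G+\frac{\hat\nu\omega^2\hat G^2}{\hat W}.
\end{equation}
As $\omega\le\hat W$, this gives $\hat\Lambda\le\Lambda+2\eps^2$, and the upper bound in \eqref{drift} follows.

For the lower bound, drop the last term of \eqref{key}, add $\eps^2\hat\nu\hat G^2-\eps^2\nu G^2$, and use $\eps^2\hat\nu\ge\omega\mu$. This yields
$$
\hat V-V\ge\omega\mu(G-\hat G)^2-\eps^2s\nu G^2-\frac{2\omega^2\nu G\hat G}{\hat W}.
$$
The first term is at least $\eps^2\Gamma$ because $1-s\ge\mu$. The second is at most $\eps^2/(4K)$ in absolute value. Finally, $\hat G\le1/\hat z$, \eqref{basic}, and $\hat W\ge R^2\eps^2/2$ give
\[
\frac{2\omega^2\nu G\hat G}{\hat W}\le\frac{72\omega^2z\nu}{\hat W}+\frac{24\omega^2R}{K\hat W}\le\frac{72\eps^4+48\eps^2}K .\qedhere
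\]
\end{proof}

For $\eps=0$, identity \eqref{key} is the conservation law $\hat\Lambda=\Lambda$ mentioned in the introduction. To compare an actual step with the ideal one, define its \emph{defect}
$$
D:=\xi_u^2+\xi_\tau^2+|r^2-\omega| .
$$
Since $r^2=\|\xi\|_2^2-\xi_u^2-\ip{v}{\xi}^2-\xi_\tau^2$, Assumption \ref{Ass} gives
\begin{equation}\label{ED}
\E[D]\le6\eta\eps^2 .
\end{equation}
A step is \emph{quiet} if it starts from a regular state and $D\le\kappa^{-7}\Lambda$. We write $Z:=V'-\hat V$.

\begin{lemma}\label{lemquiet}
For every regular state there are numbers $c_u,c_\tau=O(\sqrt{\kappa\Lambda})$ such that every quiet step from this state has the following properties.
\begin{itemize}
\item[(i)] $\varphi>0$ and $W>0$, and each of $s',\mu',\nu'$, and $\varphi^2/W$ equals its ideal value times $1+O(\kappa^{-3})$.
\item[(ii)] $|Z|\le C\kappa^{-3}\Lambda\le C\kappa^{-2}$, and $|Z-c_u\xi_u-c_\tau\xi_\tau|\le C\kappa D$.
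\end{itemize}
\end{lemma}

\begin{proof}
Put $\rho:=r^2-\omega$. We regard \eqref{exact} as rational functions of the complex variables $(\xi_u,\xi_\tau,\rho)$ in the polydisc
$$
|\xi_u|,|\xi_\tau|\le\theta\sqrt{\Lambda/K},\qquad|\rho|\le\theta\Lambda,
$$
where $\theta\le\theta_0$ and $\theta_0$ is a small absolute constant. We claim that all quantities have relative error $O(\theta)$ with respect to their ideal values.

This is clear for $\varphi$. It holds for $X$, $W$, and $W+\varphi^2$ because $\Lambda\le Kz\nu=(Ky\sqrt\nu)^2\le\hat W$. It holds for $\varphi y+\sqrt\nu X$ because the ideal values of the two terms have the same sign. In \eqref{numer} we have $|\xi_\tau|\le\theta\sqrt\nu$ and $|\rho|\le\theta K\nu$, so the right side is $-y(K\nu-\omega+O(\theta K\nu))$, where $K\nu-\omega\ge K\nu/2$. For $\nu'$ we use $|\nu\rho/W|\le2\theta\Lambda/(Kz)\le2\theta\mu$. This proves the claim. It then holds also for $R'=1+Ks'$, for $\Lambda'$, and for $V'$.

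A quiet step lies in the polydisc with $\theta=\kappa^{-3}$, and $\hat V\le9\Lambda$ by \eqref{drift}. This gives (i) and the first part of (ii). For $\theta=\theta_0$, the function $V'$ is holomorphic and bounded by $C\Lambda$ in the polydisc. Let $c_u,c_\tau,c_\rho$ be its first derivatives at the origin. Cauchy's estimates give $|c_u|,|c_\tau|\le C\sqrt{K\Lambda}$ and $|c_\rho|\le C$. They also bound the second-order remainder at a quiet step by $CK(\xi_u^2+\xi_\tau^2)+C\rho^2/\Lambda\le C\kappa D$.
\end{proof}

\subsection{Growth of the potential}
A single step may have no gain. The next two lemmas show that this cannot persist, first for small and then for large values of the potential.

\begin{lemma}\label{lemwindow}
There is an absolute constant $c_0\in(0,10^{-2})$ with the following property. For every $B\ge1$ there is $C_B$ such that, for large $\kappa$, any
$$
J:=\big\lceil C_B\big(L+\log(\kappa/\eps)\big)\big\rceil
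$$
consecutive quiet steps from states with $V\le4BL$ include a step with $\Gamma\ge c_0$.
\end{lemma}

\begin{proof}
In this proof, implied constants may depend on $B$. We use \eqref{basic} and Lemma \ref{lemquiet}(i) throughout. Let $d=1/300$ and $c_0=d^4$, and consider a run of such steps in which every gain is below $c_0$. Call a step \emph{marked} if $\mu\ge d$.

At a marked step $k$ we have $|G-\hat G|<d$. The inequality $z\hat z\le1$ is equivalent to $G+\hat G\ge1$, so $z_k,\hat z,z_{k+1}\le2$. Hence $1/2\le36z_k+108/(K\nu_k)$. Since $z_k\nu_k=\Lambda R^2/(K\mu)=O(L/K)$, we get $\nu_k=O(L/K)$. Therefore
$$
\mu_k=1-O(L/K),\qquad\nu_{k+1}=1-O(L/K),
$$
and step $k+1$ is unmarked.

If two consecutive steps $i$ and $i+1$ are unmarked, then $\nu_{i+1}\le4d$ and $s_{i+1}\ge1-5d$. It follows that $z_{i+2}=o(1)$ and $\nu_{i+2}\le4d$, so step $i+2$ is marked. Thus one of the first three steps is marked, and consecutive marked steps are at distance $2$ (a short gap) or $3$ (a long gap).

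\emph{Short gaps.} Let $k$ and $k+2$ be marked. From $z_{k+2}\le2$ and \eqref{basic} at step $k+1$, we get $z_{k+1}\in[1/73,2]$. Then \eqref{ideal} gives $z_{k+1}z_{k+2}\ge1-O(L/K)$. At step $k+2$, \eqref{ideal} gives $z\hat z\le\hat W/(\hat W+R^2)$, where $\hat W/R^2\le3\Lambda/\mu\le13BL$. Dividing the two estimates and using $L^2=o(K)$, we find
$$
z_{k+3}\le\Big(1-\frac1{15BL}\Big)z_{k+1}.
$$
Hence at most $O(L)$ short gaps occur in succession.

\emph{Long gaps.} Let $k$ and $k+3$ be marked. By \eqref{ideal} at step $k+1$,
$$
d>\mu_{k+2}\ge(1-o(1))\frac{Kz_{k+1}}{Kz_{k+1}+9L}.
$$
Thus $Kz_{k+1}\le L$ and $\mu_{k+2}\ge Kz_{k+1}/(11L)$. Since $z_{k+1}=o(1)$, \eqref{basic} at step $k$ gives $z_{k+1}\ge K\nu_k/110$. Therefore $\nu_{k+3}\ge(1-o(1))\mu_{k+2}\ge2\nu_k$. As $2\eps^2/K\le\nu\le1$ at regular states, at most $O(\log(\kappa/\eps))$ long gaps occur in succession.

Finally, after a long gap we have $z_{k+3}=o(1)$. The inequality $|G-\hat G|<d$ at step $k+3$ then gives $z_{k+4}\le2d<1/73$, so the next gap cannot be short. The run therefore has length $O(L+\log(\kappa/\eps))$.
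\end{proof}

For large $\Lambda$ we use the coordinates
$$
\psi:=2G-1=-\tanh\big(\tfrac12\log z\big),\qquad\chi:=\mu-\nu,
$$
in which
\begin{equation}\label{Lam}
\Lambda=\frac K{16}(1-\psi^2)\big((1-s)^2-\chi^2\big).
\end{equation}
The gain controls $\psi^2$ but not $\chi^2$. As in hypocoercivity arguments \cite{Vil09}, we recover the missing square from a small cross term. For $\zeta>0$, put
$$
U:=V\Big(1-\zeta\frac{\eps^2}{L}\psi\chi\Big).
$$

\begin{lemma}\label{lemtwo}
For every $\delta_1\in(0,1/10)$ there are $\zeta\in(0,\delta_1]$, $c_1>0$, and $B_0\ge2$ such that the following holds for large $\kappa$. Consider two consecutive quiet steps from a state with $\lambda:=L/\Lambda\le1/B_0$. Their total progress is $(1+O(\lambda))/\Lambda$, and
$$
U''-U-Z-Z'\ge\begin{cases}c_1\eps^2,&\text{if }\Lambda\le(1-\delta_1)K/16,\\-\eps^2,&\text{otherwise.}\end{cases}
$$
\end{lemma}

\begin{proof}
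Since $\lambda\ge16/K$, the relative errors $O(\kappa^{-3})$ in Lemma \ref{lemquiet} are $O(\lambda^2)$. By \eqref{drift} and Lemma \ref{lemquiet}(ii),
\begin{equation}\label{slow}
|\Lambda'-\Lambda|\le CL
\end{equation}
in every quiet step. Hence $\Lambda'$ and $V''$ both equal $\Lambda(1+O(\lambda))$. From $\Lambda\le K\min\{z,1/z\}$ and $\hat z\le1/z$ we get $s,\hat s\le\lambda$. Moreover, the three numbers
\begin{equation}\label{three}
\frac\omega{K\nu}=\frac{\omega\mu zG^2}\Lambda,\qquad
\frac\omega{Kz\nu}=\frac{\omega\mu G^2}\Lambda,\qquad
\frac{R^2}{Kz\nu}=\frac\mu\Lambda
\end{equation}
are at most $\lambda$. It follows that $\nu'=\mu+O(\lambda)$, $\mu'=\nu+O(\lambda)$, and $\chi''=\chi+O(\lambda)$. By \eqref{progress} and \eqref{three}, the two steps have progress $(\mu+O(\lambda))/\Lambda$ and $(\nu+O(\lambda))/\Lambda$. This proves the first claim.

By \eqref{ideal} and \eqref{three},
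$$
\vartheta:=-\log(z\hat z)=\frac{\mu(1+2\omega G)}\Lambda+O(\lambda^2)=\lambda\mu+O(\lambda|\psi|+\lambda^2).
$$
Since $\hat\psi=\tanh(\frac12\log z+\frac12\vartheta)$, both $\hat\psi$ and $\psi'$ equal $-\psi+\lambda\mu/2+O(\lambda|\psi|+\lambda^2)$. Applying this twice gives $\psi''=\psi-\lambda\chi/2+O(\lambda|\psi|+\lambda^2)$, and so
\begin{equation}\label{cross}
\psi''\chi''-\psi\chi=-\tfrac12\lambda\chi^2+O(\lambda|\psi|+\lambda^2).
\end{equation}
Also $G-\hat G=\psi+O(\lambda)$, whence
\begin{equation}\label{gains}
\Gamma+\Gamma'=(\mu^2+\nu^2)\psi^2+O(\lambda)\ge\tfrac12\psi^2-O(\lambda).
\end{equation}
Now write
$$
U''-U=(V''-V)\Big(1-\zeta\frac{\eps^2}L\psi\chi\Big)-\zeta\frac{\eps^2}LV''(\psi''\chi''-\psi\chi).
$$
Use \eqref{drift}, \eqref{gains}, and $|Z|+|Z'|=O(\lambda)$ in the first term, and \eqref{cross} in the second. For an absolute constant $C_1\ge1$, we obtain
\begin{align*}
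\frac{U''-U-Z-Z'}{\eps^2}&\ge\frac{\psi^2}4+\frac{\zeta\chi^2}2-C_1\zeta|\psi|-C_1\lambda\\
&\ge\frac\zeta2(\psi^2+\chi^2)-2C_1^2\zeta^2-C_1\lambda,
\end{align*}
where we used $C_1\zeta|\psi|\le\psi^2/8+2C_1^2\zeta^2$ and $\zeta\le1/4$. If $\Lambda\le(1-\delta_1)K/16$, then \eqref{Lam} gives $\psi^2+\chi^2\ge\delta_1-2\lambda\ge\delta_1/2$ for large $B_0$. Both cases now follow with $\zeta=\delta_1/(16C_1^2)$, $c_1=\zeta\delta_1/16$, and a sufficiently large $B_0\ge C_1/c_1$.
\end{proof}

\subsection{Convergence analysis}
We consider initial errors in the cone
\begin{equation}\label{cone}
\kappa^{-1/3}<(\kappa-1)\frac{\ip{e^0}{t}^2}{\|e^0\|_2^2}<\frac1{20}.
\end{equation}
The transient is measured by
$$
\Theta:=1+\eps^{-2}\log^2(2+1/\eps)\log\kappa .
$$

\begin{theorem}\label{main}
For every $\delta\in(0,1)$ there are $\kappa_0$ and $C_\delta$ with the following property. Let $\kappa\ge\kappa_0$, and suppose that Assumption \ref{Ass} holds with
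$$
\eta\le\kappa^{-21},\qquad e^{-\sqrt\kappa}\le\eps\le\kappa^{1/6}.
$$
Let ASHBM start from an error satisfying \eqref{cone}, and let $\bar k\ge0$. Then, with probability at least $\exp\big(-\kappa^{20}\eta(1+\eps^2\bar k/\kappa^2)\big)$,
\begin{equation}\label{result}
\bigg|\log\frac{\|e^k\|_2^2}{\|e^0\|_2^2}+\frac{8k}\kappa\bigg|\le\frac{\delta k}\kappa+C_\delta\Theta\qquad\text{for all }k\le\bar k .
\end{equation}
\end{theorem}

\begin{proof}
In this proof, constants may depend on $\delta$. Apply Lemma \ref{lemtwo} with $\delta_1=\delta/50$. Fix $B\ge B_0$ so large that the factor $1+O(\lambda)$ in that lemma is at least $1-\delta/8$ for $\lambda\le1/B$, and that $B$ is at least twice the constant in \eqref{slow}. Let $J$ be given by Lemma \ref{lemwindow}. Then $J=O(\sqrt\kappa)$ and $JL=o(K)$.

\emph{Step 1: a good event.} Let $\mathcal F_k$ be generated by the draws made before step $k$. We compute the defect $D_k$ and the linear term $\Delta_k:=c_u\xi_u+c_\tau\xi_\tau$ from the first draw of step $k$. If this draw makes the step quiet, then $\varphi>0$ and the draw is accepted. For $k\ge1$ we set $D_k=0$ unless the state is regular. We set $\Delta_k=0$ unless the state is regular and $\Lambda_k\le4\eps^2k$.

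Let $T$ be the power of two with $\kappa^2\le\eps^2T<2\kappa^2$. Partition the nonnegative integers into the intervals
$$
\{0\},\ [1,2),\ [2,4),\ \ldots,\ [T/2,T),\ [T,2T),\ [2T,3T),\ \ldots
$$
Call such an interval $\mathcal I$ \emph{good} if
$$
\sum_{k\in\mathcal I}D_k\le\kappa^{-10}\eps^2|\mathcal I|
\qquad\text{and}\qquad
\max_{j\in\mathcal I}\bigg|\sum_{k\in\mathcal I,\,k\le j}\Delta_k\bigg|\le\kappa^{-9}\eps^2|\mathcal I| .
$$
For $k\in\mathcal I$ we have $\min\{4\eps^2k,K/16\}\le8\eps^2|\mathcal I|$. Hence Assumption \ref{Ass} and Lemma \ref{lemquiet} give $\E[\Delta_k\mid\mathcal F_k]=0$ and $\E[\Delta_k^2\mid\mathcal F_k]\le C\kappa\eta\eps^4|\mathcal I|$. By \eqref{ED}, Markov's inequality, and Doob's maximal inequality, each interval is good with conditional probability at least $1-C\kappa^{19}\eta$, given the past.

At most $1+\log_2T+\bar k/T\le5\sqrt\kappa+\eps^2\bar k/\kappa^2$ intervals meet $[0,\bar k]$. They are therefore all good with the probability stated in the theorem. From now on we work on this event and consider only steps $k\le\bar k$. In particular,
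\begin{equation}\label{Dk}
D_k\le\kappa^{-10}\eps^2\min\{k+1,T\}.
\end{equation}

\emph{Step 2: the first two steps.} Initially $\mu_0=0$ and $\nu_0=1-o(1)$, and \eqref{cone} gives $L=o(Kz_0)$. Write $\sim$ for equality up to a factor $1+o(1)$. By \eqref{Dk}, in step $0$ we have
$$
\varphi\sim1+z_0,\qquad X\sim Ky,\qquad r^2\sim\eps^2,\qquad W\sim W+\varphi^2\sim Kz_0 .
$$
By \eqref{exact} and \eqref{numer}, $z_1\sim1/z_0$, $\nu_1\sim\eps^2/(Kz_0)$, and $\mu_1\sim1$. Consequently
$$
V_1\sim\Lambda_1\sim\frac{\eps^2}{(1+z_0)^2}\ge\Big(\frac{20}{21}\Big)^2\eps^2 .
$$
So step $1$ is quiet. In that step $G\le1/21+o(1)$ and $\hat G\ge1-G$, and hence $\Gamma\ge(19/21)^2-o(1)$. By \eqref{drift} and Lemma \ref{lemquiet}(ii),
$$
V_2\ge1.7\,\eps^2 .
$$

\emph{Step 3: accumulated errors.} Suppose that steps $1,\ldots,j-1$ are quiet. We claim that $V_j\le4\eps^2j$ and
\begin{equation}\label{sumZ}
\bigg|\sum_{k=i}^{j-1}Z_k\bigg|\le\kappa^{-8}\min\big\{\eps^2j,\ \eps^2(j-i)+\kappa^2\big\},\qquad1\le i\le j .
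\end{equation}
This is true for $j=1$. By induction, no $\Delta_k$ with $1\le k<j$ has been set to zero, so $|Z_k-\Delta_k|\le C\kappa D_k$. Each interval $\mathcal I$ that meets $[i,j)$ thus contributes at most $C\kappa^{-9}\eps^2|\mathcal I|$ to the sum. These intervals have total length at most $\min\{2j,\,j-i+2T\}$, which proves \eqref{sumZ}. Then \eqref{drift} gives $V_j\le V_1+3\eps^2(j-1)+\kappa^{-8}\eps^2j\le4\eps^2j$.

\emph{Step 4: the potential becomes large.} Let $k_1$ be the first $k\ge2$ with $V_k\ge4BL$. We show by induction that, for $2\le k\le k_1$, step $k$ is quiet and
\begin{equation}\label{stage1}
V_k\ge\eps^2\Big(1.6+\frac{c_0k}{2J}\Big).
\end{equation}
If steps $1,\ldots,k-1$ are quiet, then \eqref{drift}, Lemma \ref{lemwindow}, and \eqref{sumZ} give
$$
V_k\ge\eps^2\Big(1.7+c_0\Big\lfloor\frac{k-2}J\Big\rfloor-\frac{72L}Kk-\kappa^{-8}k\Big).
$$
This implies \eqref{stage1} because $JL=o(K)$. It follows that $\Lambda_k\ge\eps^2(0.6+c_0k/(2J))$. So the state is regular and $\Lambda_k\ge\kappa^{-3}\eps^2(k+1)$, and step $k$ is quiet by \eqref{Dk}.

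By \eqref{stage1}, this phase has at most $CJL/\eps^2\le\kappa/\eps^2$ steps. Step $0$ has progress $o(1)$. A quiet step has progress at most $\log(1+4/\eps^2)$, since $R^2/\hat W\le1/\Lambda$. Considering $\eps\le1$ and $\eps\ge1$ separately, we see that the total progress of this phase is at most
$$
1+CJL\eps^{-2}\log(1+4/\eps^2)\le C\Theta .
$$
During this phase we also have $8k/\kappa\le8/\eps^2\le C\Theta$.

\emph{Step 5: the potential approaches its maximum.} Let $U_*:=(1-\zeta)(1-\delta_1)K/16$. If $U<U_*$, then $\Lambda\le V\le(1-\delta_1)K/16$. We show by induction that, for $k=k_1,k_1+2,k_1+4,\ldots$, steps $k$ and $k+1$ are quiet and
\begin{equation}\label{stage2}
U_k\ge\min\big\{3BL+\tfrac14c_1\eps^2(k-k_1),\ U_*-\eps^2\big\}-1 .
\end{equation}
The inequality holds at $k_1$. Whenever it holds, $V_k\ge2BL$, and so $\Lambda_k\ge V_k/2\ge BL$. By \eqref{Dk}, all defects are at most $2\kappa^{-8}$. Hence step $k$ is quiet. By \eqref{slow}, $\Lambda_{k+1}\ge BL/2$, and step $k+1$ is quiet as well.

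Now assume the claim for the earlier indices of the progression. If all of them have $U<U_*$, put $i=k_1$. Otherwise, let $i-2$ be the last one with $U\ge U_*$. Summing Lemma \ref{lemtwo} from $k_1$ in the first case, and from $i-2$ in the second, and using \eqref{sumZ}, we get
$$
U_k\ge U_\circ+\big(\tfrac12c_1-\kappa^{-8}\big)\eps^2(k-i)-1,
$$
where $U_\circ=U_{k_1}\ge3BL$ in the first case and $U_\circ=U_*-\eps^2$ in the second. This proves \eqref{stage2}.

\emph{Step 6: summing the progress.} By Lemma \ref{lemtwo}, the choice of $B$, and $\Lambda\le K/16$, each pair of steps from $k_1$ on has progress at least $(16-2\delta)/\kappa$.

Let $k_2:=k_1+\kappa/(c_1\eps^2)$. For $k\le k_2$, \eqref{stage2} bounds the progress of the pair starting at $k$ by $C/(1+\eps^2(k-k_1))$. These bounds sum to at most $C(1+\eps^{-2}\log\kappa)\le C\Theta$. For $k\ge k_2$, \eqref{stage2} gives $\Lambda_k\ge(1-4\delta_1)K/16$. Then $\lambda=o(1)$, and each pair has progress at most $(16+2\delta)/\kappa$. Adding these estimates to those of Step 4 proves \eqref{result}.
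\end{proof}

\begin{corollary}\label{meansq}
Under the hypotheses of Theorem \ref{main}, with $\kappa_0$ and $C_\delta$ enlarged if necessary,
$$
\E\|e^k\|_2^2\ge\exp\Big(-C_\delta\Theta-\frac{(8+\delta)k}\kappa\Big)\|e^0\|_2^2\qquad\text{for all }k\ge0 .
$$
\end{corollary}

\begin{proof}
Apply Theorem \ref{main} with $\delta/2$ and $\bar k=k$. Its event has probability at least $\exp(-1-k/\kappa^2)$.
\end{proof}

\begin{remark}\label{transient}
The prefactor $e^{-C_\delta\Theta}$ is bounded below by a constant if $\eps^2\ge\log\kappa$, and by a power of $1/\kappa$ if $\eps\ge1$. It is very small for small $\eps$, and the theorem then describes only high accuracies. Some dependence on $\eps$ is to be expected, since for $\eps=0$ the method terminates after two steps.
\end{remark}

\section{Two sampling schemes}

\subsection{Uniform sampling}
Let $N\ge\kappa^2$ be a power of two. For each of the $N^4$ polynomials $q$ of degree at most three over the field $\mathbb F_N$, form the sign vector
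$$
a_q:=\big((-1)^{\operatorname{Tr}q(j)}\big)_{j\in\mathbb F_N}\in\R^N,
$$
where $\operatorname{Tr}$ is the trace onto $\mathbb F_2$. For uniformly random $q$, the entries are four-wise independent uniform signs. This is the standard polynomial construction \cite{Jof74}. Let $A$ consist of the $N^4$ rows $(a_q^\top,0)$ and of $N^4$ copies of the row $(0,\ldots,0,\sqrt\kappa)$. Then $n=N+1$, $m=2N^4$, and $A^\top A=N^4M$, where $t$ is the last coordinate vector.

Let $\mathcal J$ be a uniformly random set of $p$ rows, and let $S=\sqrt{2/p}\,I_{:,\mathcal J}$. With this sampling, ASHBM is the method called AmRBKU in \cite[Section 6.1]{ZHSX}.

\begin{lemma}\label{lemuniform}
Let $\kappa\ge2$ and $2N\kappa^{-1/3}\le p\le m-N$. Then $\E[M_S]=M$, and the two inequalities of Assumption \ref{Ass} hold with
$$
\eps^2=\frac{2N(m-p)}{p(m-1)},\qquad\eta=\frac{C\kappa^2}{\sqrt N}.
$$
\end{lemma}

\begin{proof}
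We have $\E[M_S]=(2/m)A^\top A=M$. Fix a unit vector $u$, and let $s=\ip{u}{t}^2$. Put
$$
Y_i:=A_{i,:}^\top A_{i,:}u-\tfrac12Mu,\qquad\Sigma:=\frac1m\sum_iY_iY_i^\top,\qquad\Phi:=\frac1m\sum_i\|Y_i\|_2^4 .
$$
By four-wise independence, the average of $\ip{a_q}{x}^4$ is at most $3\|x\|_2^4$. It follows that
$$
\|\Sigma\|_2\le\kappa^2,\qquad\operatorname{tr}\Sigma=\tfrac12N(1-s)+O(\kappa^2),\qquad\Phi\le CN^2 .
$$
Since $\sum_iY_i=0$, the noise $\xi$ has the law of $\pm(2/p)Y$, where $Y$ is the sum of the $Y_i$ over a uniformly random set of $j:=\min\{p,m-p\}$ indices. For sampling without replacement, $\E[YY^\top]=\frac{j(m-j)}{m-1}\Sigma$. Hence $\E[\xi\xi^\top]=(2\eps^2/N)\Sigma$. This gives the first inequality, and also $\E\|\xi\|_2^2=\eps^2(1-s)+O(\kappa^2\eps^2/N)$.

It remains to bound the variance of $\|Y\|_2^2$. Its diagonal part, the sum of the sampled $\|Y_i\|_2^2$, has variance at most $j\Phi$. Let $Q$ be its off-diagonal part. Let $\pi_l$ be the probability that $l$ given indices are all sampled, so that $\pi_l\le(j/m)^l$ and $\pi_4\le\pi_2^2$. Summing over distinct indices, define
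$$
\sigma_1=\sum\ip{Y_i}{Y_l},\qquad\sigma_2=\sum\ip{Y_i}{Y_l}^2,\qquad\sigma_3=\sum\ip{Y_i}{Y_l}\ip{Y_i}{Y_{l'}} .
$$
Then $\E Q=\pi_2\sigma_1$ and $\E Q^2=2\pi_2\sigma_2+4\pi_3\sigma_3+\pi_4(\sigma_1^2-2\sigma_2-4\sigma_3)$. Moreover, $\sigma_2\le m^2\|\Sigma\|_F^2\le m^2n\kappa^4$, and $\sum_iY_i=0$ gives $\sigma_3=m\Phi-\sigma_2\le m\Phi$. Therefore
$$
\operatorname{Var}Q\le2(\pi_2-\pi_4)\sigma_2+4(\pi_3-\pi_4)\sigma_3\le2j^2n\kappa^4+4j\Phi .
$$
Since $\eps^2\ge Nj/p^2$, the standard deviation of $\|\xi\|_2^2$ is at most $C\eps^2(\kappa^2/\sqrt N+1/\sqrt j)$. As $j\ge N\kappa^{-1/3}$, the second inequality follows.
\end{proof}

\begin{corollary}\label{coruniform}
Let $\delta\in(0,1)$, let $\kappa$ be large enough in terms of $\delta$, and take $\kappa^{50}\le N<2\kappa^{50}$. Consider a consistent system with the matrix above and an initial error satisfying \eqref{cone}. For $p=m$, ASHBM terminates after two steps. For every block size
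$$
2N\kappa^{-1/3}\le p\le m-N,
$$
with $\eps$ as in Lemma \ref{lemuniform}, the following statements hold.
\begin{itemize}
\item[(i)] With probability at least $1-C/\kappa$, ASHBM satisfies \eqref{result} for all $k\le\kappa^4/\eps^2$.
\item[(ii)] ASHBM satisfies $\liminf_{k\to\infty}(\E\|e^k\|_2^2)^{1/k}\ge e^{-(8+\delta)/\kappa}$.
\item[(iii)] The fixed parameters of Proposition \ref{baseline}(ii) give $\E\|e^k\|_2^2\le2\kappa\big(1-\frac1{2\sqrt\kappa}\big)^k\|e^0\|_2^2$.
\end{itemize}
\end{corollary}

\begin{proof}
For $p=m$, the two orthogonal steps lie in the plane $\operatorname{Span}\{e^0,t\}$, and so does $e^2$, which is orthogonal to both. For the other block sizes, Lemma \ref{lemuniform} gives $N^{-6}/2\le\eps^2\le\kappa^{1/3}$ and $\eta\le C\kappa^{-23}$. Theorem \ref{main}, Corollary \ref{meansq}, and Proposition \ref{baseline} therefore apply.
\end{proof}

\begin{remark}
At the horizon in (i), the term $8k/\kappa$ is much larger than $\Theta$. If $p\le N/\log\kappa$, then $\eps^2\ge\log\kappa$. In that case, reducing the mean squared error by a factor $\mathrm{tol}$ below a fixed constant takes ASHBM $\Omega(\kappa\log(1/\mathrm{tol}))$ steps. Fixed momentum takes $O(\sqrt\kappa\log(\kappa/\mathrm{tol}))$ steps.
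\end{remark}

\subsection{Sampling close to the identity}
Let $m=n=N+1$ and $A=\operatorname{diag}(1,\ldots,1,\sqrt\kappa)$, and index the first $N$ coordinates by $\mathbb Z_N$. Choose $l\in\mathbb Z_N$ uniformly, give each set $\{i,l-i\}$ an independent uniform sign $\sigma_{\{i,l-i\}}$, and define $(Px)_i:=\sigma_{\{i,l-i\}}x_{l-i}$. The matrix $P$ is symmetric and orthogonal, and it has mean zero. For $0<\eps<1$, let
$$
S:=\begin{pmatrix}(I+\eps P)^{1/2}&0\\0&1\end{pmatrix}.
$$
Then $\E[SS^\top]=I$ and $\|SS^\top-I\|_2=\eps$. For a unit vector $u=(x,y)$, the noise is $\xi=(\eps Px,0)$, so $\|\xi\|_2^2=\eps^2(1-y^2)$ exactly. For a unit vector $w$,
$$
\E\ip{w}{\xi}^2\le\frac{2\eps^2}N\sum_{l}\sum_iw_i^2x_{l-i}^2\le\frac{2\eps^2}N .
$$
Thus Assumption \ref{Ass} holds with $\eta=2/N$.

Let $\varrho(\kappa,\eps)$ be the supremum of $\limsup_k(\E\|e^k\|_2^2)^{1/k}$ for ASHBM. The supremum is over all consistent systems with $\sigma_{\max}^2(A)/\sigma_{\min}^2(A)=\kappa$, all starting points in $\operatorname{Range}(A^\top)$, and all i.i.d.\ sampling matrices with $\E[SS^\top]=I$ and $\|SS^\top-I\|_2\le\eps$.

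\begin{corollary}\label{corsharp}
For every $\delta\in(0,1)$, all large $\kappa$, and all $\eps\in[e^{-\sqrt\kappa},1)$,
$$
1-\frac{8+\delta}\kappa\le\varrho(\kappa,\eps)\le1-\frac8{\kappa_\eps+8}.
$$
In particular, $\kappa(1-\varrho(\kappa,\eps))\to8$ as $\kappa\to\infty$ and $\eps\to0$ in this range.
\end{corollary}

\begin{proof}
Apply Corollary \ref{meansq} to the example with $N\ge2\kappa^{21}$, and use Theorem \ref{upper}.
\end{proof}

\begin{remark}
In this example, the factor in \eqref{known} is exactly $(1-\gamma_k)(1-1/\kappa)$. Hence no lower bound for $\gamma_k$ that holds at all steps can exceed $(7+o(1))/\kappa$.
\end{remark}

\section{Concluding remarks}

We have shown that the equivalence of ASHBM and CG does not guarantee acceleration under sampling, even when the noise is i.i.d., unbiased, and exponentially small in $\sqrt\kappa$. For such nearly exact sampling, the factor $1-1/\kappa$ in the bound of \cite{ZHSX} can be improved asymptotically to $1-(8+o(1))/\kappa$, and no further.

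The result has three limitations. First, the dimension is a high power of $\kappa$, which we have not tried to optimize. Second, the initial error lies in the cone \eqref{cone}, a condition used only in the first two steps. Third, for small noise the slowdown is established only at high accuracy (Remark \ref{transient}). Assumption \ref{Ass} also does not cover Gaussian sampling matrices, whose squared noise scales with $\|Au\|_2^2$. It would be useful to characterize the distributions that cause this slowdown, and to find restart rules that provably prevent it without spectral information.

\end{document}
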